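# Tracking a Switching Opponent in Markov Games Without Being Manipulated

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that keeps up with a changing opponent must keep exploring, and a strategic opponent can profit from that exploration. We show that this conflict can be removed at no cost in rate. For general-sum Markov games with a recurrent state, we give one algorithm with two guarantees. Against an opponent that follows $\ell$ stationary policies on any fixed schedule, its regret over $T$ steps is $\tilde O(\sqrt{\ell T})$, with no knowledge of $\ell$ and no condition on the spacing or size of the changes. Against every opponent, whatever its reward function and however often it switches, it concedes at most $\tilde O(\sqrt T)$ above the opponent's stationary Stackelberg value. Both rates are optimal in $\ell$ and $T$ up to logarithms. The proof rests on an inequality showing that whenever a profitable policy is too risky to try, the same opponent behavior offers a way to win the risk back. If switches can be timed in reaction to play, the conflict is real, and we determine the optimal tradeoff.

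## 1 INTRODUCTION

DiGiovanni and Tewari [2021] model a changing opponent ("player 2") in a general-sum Markov game as a sequence of stationary policies. Their algorithm, TSMG, has regret $\tilde O(\sqrt{\ell T})$ when the changes are large and well separated. They motivate fast adaptation as a defense against an opponent who teaches the learner false beliefs, and they motivate infrequent switches by arguing that rapid switching does not help player 2.

Whether it helps depends on the learner. In matching pennies, TSMG repeats one action for an entire epoch, so an opponent that responds to the previous action wins almost every step. We therefore ask whether a learner can track piecewise stationary opponents optimally while ensuring that *no* opponent gains by departing from stationary play.

An *entry game* shows the difficulty. In each round player 1 either stays out, giving each player $1/2$, or enters, in which case player 2 decides who receives a unit prize. A stationary player 2 cannot earn more than $1/2$ per round against a best response. To notice when a stingy opponent turns generous, a learner tuned to $\ell$ phases enters about $\sqrt{\ell T}$ times, and each entry hands a stingy opponent the prize. Conceding only $\sqrt T$ allows only $\sqrt T$ such checks.

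In this game there is a way out: a generous phase, once caught, takes back what the checks gave away, and so pays for more checks. In a general game this is far from clear. The best response may refund nothing, its risk may lie several deviations off the path of play, and the learner does not know what player 2 values.

We prove that a refund is nevertheless always available (Lemma 2), and we turn this into an algorithm attaining both optimal rates at once (Theorem 8). We also show that the fixed schedule in the regret guarantee is needed. Against reactively timed switches, the best regret compatible with conceding $M\ge\sqrt T$ is of order $\min\{T,\sqrt{\ell T}+\ell T/M\}$ (Theorem 11).

## 2 RELATED WORK

MASTER [Wei and Luo, 2021] attains regret $\tilde O(\sqrt{\ell T})$ in piecewise stationary MDPs without knowing $\ell$, given a bound on the diameter. DARLING [Gerogiannis et al., 2026] uses change detection in episodic MDPs. Neither bounds what an opponent can gain. We adapt to unknown $\ell$ through random restarts at many scales, an idea from Auer et al. [2019] and Wei and Luo [2021]. Zhang [2026] uses randomly aggressive subroutines in adversarial bandits and doubles a learning rate when they outperform the main learner, as our outer loop does. Marinov and Zimmert [2021] and Qian and Wei [2026] prove related impossibility results for adaptive adversaries in bandits.

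Deng et al. [2019] show that in repeated matrix games, low swap regret holds an opponent to its Stackelberg value. Mansour et al. [2022] and Arunachaleswaran et al. [2025] extend this to Bayesian and polytope games, the latter by approaching the convex hull of best-response outcomes. We use the same kind of target set. In the model of Arunachaleswaran et al. the learner sees the opponent's whole strategy each round, so it need not explore. DiGiovanni and Tewari [2022] combine adaptability with a different notion of non-exploitability in repeated games, for specified classes of opponents.

Approachability [Blackwell, 1956] was extended to recurrent stochastic games by Shimkin and Shwartz [1993], and Mannor and Shimkin [2003] use it to attain a convexified best-response payoff. Non-manipulability alone follows from this method, and we do not claim it as our contribution. The method does not explore, and in the entry game it may stay out forever. Liu et al. [2026a,b] bound regret against a minimax value over the policies that the opponent used. This benchmark can be lower than the phase-by-phase best response by $\Omega(T)$ after one switch, and it does not limit a general-sum opponent's reward.

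Letting hypotheses bid for control from limited budgets is an idea we take from Oesterheld et al. [2023]. Spending a surplus on exploration appears in conservative bandits [Wu et al., 2016]. To our knowledge, Lemma 2 and the simultaneous guarantee are new.

## 3 PROBLEM DESCRIPTION AND ALGORITHM

### 3.1 PRELIMINARIES

The game has $S$ states and $A$ actions per player, and starts at $s_0$. At step $t=0,\dots,T-1$ the players see $S_t$ and simultaneously choose $A_t$ and $B_t$. Both observe $Z_t=(S_t,A_t,B_t)$. Player 1 knows $T$, the transition kernel $P$ and its reward $r\in[0,1]$, but not player 2's reward $r^{(2)}\in[0,1]$. We write $PV(s,a,b)=\sum_{s'}P(s'\mid s,a,b)V(s')$ and extend functions of actions bilinearly to mixed actions. The expected time to reach $s_0$ is at most $H$ (Assumption 1 below). The notation $\tilde O$ hides factors polynomial in $S,A,H$ and $\log T$.

Stationary policies $\pi,\sigma$ of players 1 and 2 induce a unique invariant distribution $\mu(\pi,\sigma)$ on triples $(s,a,b)$. Let $g(\sigma)=\max_\pi\langle r,\mu(\pi,\sigma)\rangle$, and let $\mathrm{BR}(\sigma)$ be the set of maximizers. If player 2 uses $\sigma_t$ at step $t$, regret is
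$$\mathcal R(T)=\sum_{t<T}\big(g(\sigma_t)-r(Z_t)\big).$$
A *phase* is a maximal interval on which $\sigma_t$ is constant. Player 2 is *scheduled* if the sequence $(\sigma_t)$ is fixed in advance, and *reactive* if $\sigma_t$ may depend on the history through $S_t$.

The stationary Stackelberg value and the *manipulability* of an algorithm are
$$\mathrm{St}(r^{(2)})=\max_{\sigma,\ \pi\in\mathrm{BR}(\sigma)}\langle r^{(2)},\mu(\pi,\sigma)\rangle,\qquad \mathcal M(T)=\sup\Big\{\mathbb E\sum_{t<T}r^{(2)}(Z_t)-T\,\mathrm{St}(r^{(2)})\Big\}.$$
The supremum is over all $r^{(2)}$ and all history-dependent strategies of player 2.

Let $K$ be the closed convex cone generated by the vectors $\mu(\pi,\sigma)$ with $\pi\in\mathrm{BR}(\sigma)$. Its polar is $K^\circ=\{u:\langle u,\mu\rangle\le0\text{ for all }\mu\in K\}$. Unmarked norms are Euclidean. Let $X$ count the visits to each triple. Since $r^{(2)}-\mathrm{St}(r^{(2)})\mathbf 1\in K^\circ$,
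$$\sum_{t<T}r^{(2)}(Z_t)-T\,\mathrm{St}(r^{(2)})\le\sqrt{SA^2}\,\operatorname{dist}(X,K).\tag{1}$$
Distance to a convex cone is subadditive, so we may bound it separately on disjoint sets of steps.

### 3.2 SELF-FINANCED EXPLORATION FOR MARKOV GAMES (SFMG)

**Epochs.** Set $\delta=T^{-10}$ and $L=2H\lceil\log_2(1/\delta)\rceil$. Epoch $k\ge0$ begins at the first time in $[2Lk,2Lk+L]$ at which the state is $s_0$, or at $2Lk+L$ if there is none. It lasts between $L$ and $3L$ steps and lies in the *window* $[2Lk,2Lk+3L)$. We play $N_0=\lfloor(T-L)/(2L)\rfloor$ epochs and act arbitrarily in the remaining steps, of which there are at most $3L$.

**Penalized games.** The learner maintains a *price* $u\in K^\circ$ that represents what it has conceded. Given a weight $\lambda$, a constant $C\ge0$, a model $\hat\sigma$ and radii $\beta(s)\in[0,2]$, it can solve
$$G+V(s)=\min_y\max_x\Big\{(\lambda r-u+PV)(s,x,y)+C\big(\|y-\hat\sigma(s)\|_1+\beta(s)\big)\Big\},\qquad V(s_0)=0.\tag{2}$$
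Here $x,y$ are mixed actions, and player 2 pays $C$ per unit of deviation from the model. Writing the $\ell_1$ norm as a maximum and applying the minimax theorem gives $x(s)$ and $\xi(s)\in[-1,1]^A$ such that, for every $b$,
$$(\lambda r-u+PV)(s,x(s),b)+C\phi(s,b)\ge G+V(s),\tag{3}$$
where $\phi(s,b)=\xi(s,b)-\langle\xi(s),\hat\sigma(s)\rangle+\beta(s)\le4$. Thus $x$ secures $G$ per step against any opponent, provided someone pays the insurance $C\phi$.

**Bidders.** Set
$$I=\lceil\log_2T\rceil,\quad J=\lceil41H\ln T\rceil,\quad \Gamma=2\big(A+\ln(1/\delta)\big),\quad F=12LS+7\Gamma S,$$
$$\rho_j=10^6LH^2\lambda\ln T\,\Big(1+\frac1{40H}\Big)^j,\qquad C_j=40H\rho_j\qquad(0\le j\le J).$$
A bidder has a *level* $j$ and a *margin* $\gamma\in\{1,\frac12,\dots,2^{-I}\}$. It uses only data from epochs that it has won. With $n(s)$ observations at $s$, its model $\hat\sigma(s)$ is player 2's empirical action distribution (uniform if $n(s)=0$), and $\beta(s)=\min\{2,\sqrt{\Gamma/n(s)}\}$. It solves (2) with $C=C_j$ and bids $G-C_j\gamma$. A permanent *reserve* bidder solves (2) with $C=0$, bids $G$, and pays nothing.

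**Algorithm 1: RUN$(N,\lambda)$**, for at most $N\le T$ epochs and $1\le\lambda\le\sqrt N$.

Initialize $u=v_1=\dots=v_J=0$, and write $\Phi=\frac12(\|u\|^2+\sum_j\|v_j\|^2)$. In each epoch given to it:

1. For each $(j,\gamma)$ independently, admit a new bidder with probability $\gamma/C_j$.
2. Play the policy $x$ of the highest bidder. It pays $C_j(\phi(S_t,B_t)-\gamma)$ at each step. Remove it after the epoch if its net payments to date exceed $C_jF/\gamma$.
3. With $z$ the epoch's count vector, replace $u$ by the projection of $u+z$ onto $K^\circ$.
4. While some $j$ has $\|u-v_j\|>\rho_j$, replace both $u$ and $v_j$ by their midpoint. Call this a *$j$-move*.
5. Stop if $\Phi>\Lambda:=16\Xi_0N$, where $\Xi_0$ is the polynomial of Lemma 5.

Payments are internal bookkeeping. A high-level bidder can insure a risky experiment, but it is admitted rarely. The vectors $v_j$ make large movements of the price release potential, which will pay for bidders admitted under an outdated price.

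The routine **TRACK$(N,\lambda)$** performs fresh runs with weights $\lambda,\lambda/2,\lambda/4,\dots$, starting the next when the previous one stops. Once the weight is below 1, it enters a *fallback*: it resets $u=0$, plays the reserve bidder's policy for weight $0$, and updates only by step 3.

**Algorithm 2: SFMG.**

Let $N$ be the least power of 4 with $N\ge N_0$. Let $W=8\Xi+15HL$, with $\Xi$ from Lemma 6. In stage $i=0,1,\dots$, put $\lambda=2^{-i}\sqrt N$ and proceed as follows.

1. For each power of two $m\le\lambda^2$, split the remaining epochs into consecutive blocks of length $m$. Mark each block independently with probability $p_m=\frac1{10}\sqrt{m/N}$.
2. An epoch is *owned* by the shortest marked block containing it. Each marked block plays its own epochs with a fresh TRACK$(m,\sqrt m)$. One fresh TRACK$(N,\lambda)$ plays all unowned epochs.
3. Suppose a marked block ends having owned at least $m/2$ epochs. Raise an *alarm* if its reward per step on those epochs exceeds the reward per step over the entire preceding block of length $m$ by at least $4W/(L\sqrt m)$.
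4. If $\lambda>1$, end the stage once it has raised $a_i=4\cdot2^iI^2$ alarms.

## 4 ANALYSIS

### 4.1 NOTATION

Write $G_j(\sigma,u)$ for the value of (2) with $C=C_j$, $\hat\sigma=\sigma$ and $\beta=0$. Let $V_\sigma$ be the optimal bias against $\sigma$, with $V_\sigma(s_0)=0$. Lemma 1 gives $\|V_\sigma\|_\infty\le2H$. Define the *gap*
$$d_t=g(\sigma_t)+V_{\sigma_t}(S_t)-(r+PV_{\sigma_t})(S_t,A_t,\sigma_t(S_t))\in[0,5H].$$
Telescoping within each of $\ell$ phases gives $\mathbb E\mathcal R(T)=\mathbb E\sum_td_t+O(H\ell)$. We write $D$ for the sum of gaps over the epochs under discussion. Gaps are nonnegative, so stopping a routine early can only reduce its $D$.

### 4.2 ASSUMPTIONS

**Assumption 1.** *Under every pair of stationary policies and from every state, the expected time to the next visit to $s_0$ is at most an integer $H$.*

The bound $H$ can be computed from the game. The assumption covers irreducible games and all finite-horizon episodic games. It asks for recurrence under more policies than Assumption 2 of DiGiovanni and Tewari [2021]. It does not require any other state to be visited, and we impose no condition on phase lengths or change sizes.

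We may assume that $T$ exceeds any fixed polynomial in $S,A,H,\log T$, since otherwise our upper bounds are trivial. Then $\|u\|,\|v_j\|\le T\le\rho_J$, $C_J\le T^3$, and every $V$ in (2) has $\|V\|_\infty\le T^4$.

The bound $H$ also holds for history-dependent play (Appendix A). By Markov's inequality, $s_0$ is missed for $L$ steps with conditional probability at most $\delta$. We analyze the game in which the state is moved to $s_0$ at the start of an epoch after such a miss. It agrees with the real game with probability $1-T\delta$, so our expectations change by $O(1)$. In this game, any $V$ chosen at the start of an epoch with $V(s_0)=0$ satisfies, conditionally on the past,
$$\Big|\mathbb E\sum_{t\in\text{epoch}}\big(PV(Z_t)-V(S_t)\big)\Big|\le\delta\|V\|_\infty.\tag{4}$$

### 4.3 MAIN RESULTS

We begin with basic facts about (2), proved in Appendix A.

**Lemma 1.** *(a) For continuous stage payoffs $c$ and nonempty compact sets of mixed actions at each state, the equation $G+V(s)=\min_y\max_x\{c(s,x,y)+PV(s,x,y)\}$ with $V(s_0)=0$ has a unique solution. The value $G$ is monotone in $c$. Changing $c$ by at most $\epsilon$ changes $G$ by at most $\epsilon$ and $V$ by at most $2H\epsilon$.*

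*(b) If $u\in K^\circ$ and $\sigma'$ is a minimizing policy in (2), then $G\ge\lambda g(\sigma')\ge0$.*

*(c) $G_j(\sigma,0)=\lambda g(\sigma)$, with minimizing policy $\sigma$.*

*(d) If $\pi\in\mathrm{BR}(\sigma)$, then $g(\sigma')\ge g(\sigma)-3H\,\mathbb E_{s\sim\mu(\pi,\sigma)}\|\sigma'(s)-\sigma(s)\|_1$ for every $\sigma'$.*

The next lemma is the central step. Its left side is the value lost by using only the cheapest insurance. Its right side is the surplus available at higher levels, each weighted in inverse proportion to its cost. The levels may face different prices, which matters because exploration itself moves the price.

**Lemma 2 (self-financing).** *Let $u_0,\dots,u_J\in K^\circ$ satisfy $u_J=0$ and $\|u_j-u_{j+1}\|_\infty\le5\rho_j$. For every stationary $\sigma$,*
$$\lambda g(\sigma)-G_0(\sigma,u_0)\le2\lambda\ln T\sum_{j=0}^J\frac{\big(G_j(\sigma,u_j)-\lambda g(\sigma)\big)^+}{\rho_j}+\frac{24HJ\lambda}T.$$

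*Proof.* Let $(G_j,V_j)$ be the solution defining $G_j(\sigma,u_j)$, and let $\sigma_j$ be its minimizing policy. By Lemma 1(c), we may take $\sigma_J=\sigma$. Put $Q_j=\lambda r-u_j+PV_j$, $\tau_j(s)=\|\sigma_j(s)-\sigma(s)\|_1$ and $e_j=(G_j-\lambda g(\sigma))^+$. For all $s,a$,
$$Q_j(s,a,\sigma_j(s))\le G_j+V_j(s)-C_j\tau_j(s).\tag{5}$$
Since $C_{j+1}-C_j=\rho_j$, the stage payoffs at levels $j$ and $j+1$ differ by at most $7\rho_j$. Lemma 1(a) gives
$$\|Q_j-Q_{j+1}\|_\infty\le5\rho_j+14H\rho_j\le C_j/2.$$

We follow the piecewise linear path $\sigma_J,\sigma_{J-1},\dots,\sigma_0$ and show that $g$ cannot fall much along it. Let $\zeta\ge0$ be the maximum of $g(\sigma)-g(\sigma')$ over $\sigma'$ on the path.

Fix $j<J$. For $\theta\in(0,1)$ put $\sigma^\theta=\theta\sigma_j+(1-\theta)\sigma_{j+1}$, and define $u^\theta,Q^\theta,G^\theta,V^\theta$ likewise. Suppressing $(s,a)$, bilinearity gives
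$$Q^\theta(\sigma^\theta)=\theta Q_j(\sigma_j)+(1-\theta)Q_{j+1}(\sigma_{j+1})-\theta(1-\theta)(Q_j-Q_{j+1})(\sigma_j-\sigma_{j+1}).$$
The triangle inequality gives $\theta\tau_j+(1-\theta)\tau_{j+1}\ge\theta(1-\theta)\|\sigma_j(s)-\sigma_{j+1}(s)\|_1$. So the penalties in (5) are at least twice the cross term, and
$$Q^\theta(s,a,\sigma^\theta(s))\le G^\theta+V^\theta(s)-\frac{C_j}2\,\theta(1-\theta)\,\|\sigma_j(s)-\sigma_{j+1}(s)\|_1.$$

Average this under $\mu^\theta=\mu(\pi^\theta,\sigma^\theta)$, where $\pi^\theta\in\mathrm{BR}(\sigma^\theta)$. The terms in $V^\theta$ cancel by invariance. Also $\langle u^\theta,\mu^\theta\rangle\le0$, because $u^\theta\in K^\circ$. Writing $\psi(\theta)=\mathbb E_{s\sim\mu^\theta}\|\sigma_j(s)-\sigma_{j+1}(s)\|_1\le2$, we obtain
$$\frac{C_j}2\,\theta(1-\theta)\,\psi(\theta)\le G^\theta-\lambda g(\sigma^\theta)\le e_j+e_{j+1}+\lambda\zeta.$$

By Lemma 1(d), $\theta\mapsto g(\sigma^\theta)$ is Lipschitz, and its derivative has absolute value at most $3H\psi(\theta)$ wherever it exists. Use $\psi\le2$ within $1/T$ of either endpoint, and the last display elsewhere. The total variation of $g$ on this piece is then at most
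$$\frac{12H}T+\frac{0.3\ln T}{\rho_j}\,(e_j+e_{j+1}+\lambda\zeta).$$
Sum over $j$. Since $\sum_j\rho_j^{-1}\le41H/\rho_0$, the coefficient of $\zeta$ is below $1/2$. Rearranging gives
$$\zeta\le\frac{24HJ}T+2\ln T\sum_j\frac{e_j}{\rho_j}.$$
Finally, $G_0\ge\lambda g(\sigma_0)\ge\lambda g(\sigma)-\lambda\zeta$ by Lemma 1(b). ∎

We next record how the potential $\Phi$ controls both manipulation and movement of the price.

**Lemma 3.** *In a run, let $u^{(k)}$ and $z^{(k)}$ be the price and count vector of epoch $k$, and let $m_j$ be the number of $j$-moves. After every epoch,*
$$\operatorname{dist}\Big(\sum_kz^{(k)},K\Big)\le\sqrt{2(J+1)\Phi},\qquad \Phi+\frac14\sum_j\rho_j^2m_j\le\sum_k\langle u^{(k)},z^{(k)}\rangle+\frac92L^2N.$$

*Proof.* Projection onto $K^\circ$ subtracts an element of $K$ (Moreau's decomposition), and moves preserve $u+\sum_jv_j$. Hence $\sum_kz^{(k)}-u-\sum_jv_j\in K$, and Cauchy–Schwarz gives the first bound. Step 3 raises $\Phi$ by at most $\langle u,z\rangle+\frac12\|z\|^2$. A $j$-move lowers it by $\frac14\|u-v_j\|^2>\rho_j^2/4$, which also shows that step 4 terminates. ∎

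To analyze a run, we divide its epochs into consecutive *stretches*, each with a reference policy $\sigma$. We consider two settings.

* **Scheduled.** The run is given a fixed set of epochs whose windows meet at most $\ell$ phases. The epochs whose windows lie inside a given phase form one stretch, with that phase's policy. Each other epoch is a stretch by itself, with an arbitrary reference policy. There are at most $3\ell$ stretches, and *their endpoints are fixed in advance*.
* **Reactive.** The run is given consecutive epochs, and $\chi$ is the number of switches during it. A stretch ends after each epoch containing a switch. Its reference policy is the one in force just before it starts, or the initial policy at time 0. There are at most $1+\chi$ stretches.

Standard concentration shows that a bidder survives the stretch in which it is admitted. The proof is in Appendix B.

**Lemma 4.** *With probability at least $1-T^{-6}$, every bidder is present at each auction from its admission to the end of that stretch, and bids at least $G_j(\sigma,u)-C_j\gamma$ at each of them.*

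We now show that the rare admissions collect enough of the surplus in Lemma 2 to cover the losses.

**Lemma 5.** *There is $\Xi_0=\tilde O(1)$, not depending on the threshold $\Lambda$, such that the gaps and final potential of RUN$(N,\lambda)$ satisfy*
$$\lambda\,\mathbb ED+\tfrac12\mathbb E\Phi\le\begin{cases}\Xi_0(N+\lambda^2\ell)&\text{(scheduled)},\\ \Xi_0N+\tilde O\big(\lambda^2+\lambda\sqrt\Lambda\big)\,\mathbb E\chi&\text{(reactive)}.\end{cases}$$
*These bounds hold conditionally on any history at the start of the run.*

*Proof.* Write the winning bid of epoch $k$ as $\lambda g(\sigma)+\eta_k$, and let $n_{\rm str}$ be the number of stretches met. We use Lemma 4 only in pathwise bounds on $\eta_k$. Bids are $O(T^3)$, so its failure contributes $O(1)$ to expectations.

*Step 1: accounting.* By (3) and (4), the expected sum of $\lambda r-u$ and payments over an epoch is at least the expected length times the winning bid, up to $T^{-6}$. A bidder's lifetime net payments are at most $2C_jF/\gamma$, including its last epoch. It is admitted with probability $\gamma/C_j$, so expected total payments are at most $2F(J+1)(I+1)N=\tilde O(N)$.

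By (4), the expected sum of $g(\sigma)-r(Z_t)$ differs from $\mathbb ED$ by $O(HL)\,\mathbb En_{\rm str}$. Indeed, player 2 departs from $\sigma$ in at most one epoch per stretch. Epoch lengths lie in $[L,3L]$, so Lemma 3 gives
$$\lambda\mathbb ED+\mathbb E\Phi+\frac14\sum_j\rho_j^2\,\mathbb Em_j\le\tilde O(N+\lambda\,\mathbb En_{\rm str})+L\,\mathbb E\sum_k(3\eta_k^--\eta_k^+).\tag{6}$$

*Step 2: losses.* Let $\gamma_k$ be the least margin of a level-0 bidder admitted so far in the stretch, or 1 if there is none. The reserve bid is nonnegative, so Lemma 4 gives
$$\eta_k^-\le\big(\lambda g(\sigma)-G_0(\sigma,u^{(k)})\big)^++C_0\gamma_k.$$
Now $\gamma_k$ is at most $2^{-I}$ plus the sum of the margins not yet admitted at level 0 in the stretch. Margin $\gamma$ has mean waiting time $C_0/\gamma$. Therefore
$$\mathbb E\sum_kC_0\gamma_k\le C_0+(I+1)C_0^2\,\mathbb En_{\rm str}=\tilde O(\lambda^2)\,\mathbb En_{\rm str}.$$

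For $j\ge1$, using $v_j$ at the start of epoch $k$, define
$$e_{j,k}=\min\Big\{\rho_j,\ \min_{u'\in K^\circ,\ \|u'-v_j\|\le\rho_j}\big(G_j(\sigma,u')-\lambda g(\sigma)\big)^+\Big\}.$$
By Lemma 1(c), $e_{j,k}>0$ implies $\|v_j\|>\rho_j$.

Apply Lemma 2 with $u_0=u^{(k)}$ and the inner minimizers as $u_j$, taking $u_J=0$. Its hypothesis holds because $\|u_j-u^{(k)}\|\le2\rho_j$. If its left side is positive, its $j=0$ term vanishes. Capping the other numerators at $\rho_j$ is harmless, because the left side is at most $\lambda$. With $\alpha_j=6J\lambda\ln T/\rho_j\le1/4$ and $\Sigma_j=\sum_ke_{j,k}$, we obtain
$$3\,\mathbb E\sum_k\eta_k^-\le\frac1J\sum_{j=1}^J\alpha_j\,\mathbb E\Sigma_j+\tilde O(\lambda^2)\,\mathbb En_{\rm str}.\tag{7}$$

*Step 3: gains, scheduled case.* Fix $j\ge1$. Cut the stretches into *segments* at the $j$-moves. On a segment, $e_{j,k}$ is a constant $e$ determined before the segment begins. Call the segment *active* if $e\ge2C_j/T$. Inactive segments contribute at most $2C_j$ to $\Sigma_j$.

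For an active segment, let $\gamma$ be the largest margin with $C_j\gamma\le e/2$. Then a $(j,\gamma)$ bidder is admitted with probability at least $e/(4C_j^2)$ in each epoch. Call an epoch *covered* if such a bidder has been admitted in the segment by that epoch. Call it *open* if none was admitted in the segment strictly earlier. Every epoch of the segment is covered or open.

Since $\|u^{(k)}-v_j\|\le\rho_j$, Lemma 4 gives $\eta_k\ge e/2$ on covered epochs. Their contribution $\Sigma_j^{\rm cov}$ to $\Sigma_j$ therefore satisfies
$$\Sigma_j^{\rm cov}\le2\sum_k\eta_k^+.\tag{8}$$

Let $m_j'=m_j+\mathbb I[\|v_j\|>\rho_j\text{ at the end of the run}]$. An active segment that ends before its stretch does must end at a $j$-move or at the end of the run. Hence there are at most $m_j'$ such segments. Moreover,
$$\frac14\sum_j\rho_j^2m_j'\le\frac14\sum_j\rho_j^2m_j+\frac12\Phi.\tag{9}$$

Put $\kappa=16\alpha_jC_j^2\le4C_j^2$. Call an epoch of an active segment *late* if fewer than $\kappa/e$ epochs remain in its stretch, counting itself. Late epochs contribute at most $\kappa(3\ell+m_j')$ to $\Sigma_j$.

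Because stretch endpoints are fixed, whether an epoch is open and not late is determined before its admission coins are drawn. Call the admission of a $(j,\gamma)$ bidder at such an epoch a *success*. The expected contribution of these epochs to $\Sigma_j$ is at most $4C_j^2$ times the expected number of successes.

A segment has at most one success. After a success, either its covered epochs contribute at least $\kappa$, or it ends before its stretch does. So there are at most $\Sigma_j^{\rm cov}/\kappa+m_j'$ successes. Altogether,
$$\mathbb E\Sigma_j\le2C_j+\Big(1+\frac{4C_j^2}\kappa\Big)\mathbb E\Sigma_j^{\rm cov}+(\kappa+4C_j^2)\,\mathbb Em_j'+3\kappa\ell.$$
Multiply by $\alpha_j$, and use (8) and $\alpha_jC_j=\tilde O(\lambda)$:
$$\alpha_j\,\mathbb E\Sigma_j\le\mathbb E\sum_k\eta_k^++8\alpha_jC_j^2\,\mathbb Em_j'+\tilde O(\lambda^2\ell).\tag{10}$$
Our choice of $\rho_0$ ensures
$$8L\alpha_jC_j^2/J=76800\,LH^2\lambda\rho_j\ln T\le\rho_j^2/4.$$
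Substitute (7) and (10) into (6). The terms $\eta_k^+$ cancel, and (9) absorbs the terms in $m_j'$. This proves the scheduled bound.

*Step 4: gains, reactive case.* Here we omit the distinction of late epochs. The open epochs contribute in expectation at most $4C_j^2$ times the expected number of active segments, which is at most $\mathbb E(m_j'+\chi)$. No segment is active unless $\rho_j<\sqrt{2\Lambda}$. Hence (10) holds with its last term replaced by $\tilde O(\lambda)+\tilde O(\lambda\sqrt\Lambda)\,\mathbb E\chi$. The same substitution, with $n_{\rm str}\le1+\chi$ and $\lambda^2\le N$, finishes the proof. ∎

Halving the weight when $\Phi$ becomes large protects the learner against arbitrary opponents without harming regret. The proof is in Appendix C.

**Lemma 6.** *There is $\Xi=\tilde O(1)$ such that TRACK$(N,\lambda)$ has the following properties, conditionally on any history at its start.*

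*(a) Against any opponent, and if stopped after any stopping number of epochs, its count vector has expected distance at most $\Xi\sqrt N$ from $K$.*

*(b) In the scheduled setting, $\mathbb ED\le\Xi(N/\lambda+\lambda\ell)$.*

*(c) In the reactive setting with $\lambda=\sqrt N$, $\mathbb ED\le\Xi\sqrt N(1+\mathbb E\chi)$, where $\chi$ counts switches during the routine.*

The alarms of Algorithm 2 measure regret: roughly one is raised per $\sqrt N$ units. This lets the algorithm find the right weight without knowing $\ell$. The proof is in Appendix D.

**Lemma 7.** *Against a scheduled opponent with at most $\ell$ phases, conditionally on the history at its start, stage $i$ has $\mathbb ED=\tilde O(2^i\sqrt N+\sqrt{\ell N})$. If $4^i\ge\ell$, stage $i+1$ is reached with conditional probability at most $1/4$.*

**Theorem 8.** *Under Assumption 1, SFMG satisfies*
$$\mathcal M(T)=\tilde O(\sqrt T)$$
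*and, simultaneously for every $\ell$ and every scheduled opponent with at most $\ell$ phases,*
$$\mathbb E\mathcal R(T)=\tilde O(\sqrt{\ell T}).$$

*Proof.* Apply Lemma 6(a) conditionally on the marks. By subadditivity, a stage contributes at most
$$\Xi\sqrt N+\sum_m\frac Nm\,p_m\,\Xi\sqrt m\le(I+1)\Xi\sqrt N$$
to $\mathbb E\operatorname{dist}(X,K)$. There are at most $I$ stages, so (1) gives the first claim.

For the second, assume $\ell\le T$ and let $i^*$ be least with $4^{i^*}\ge\ell$. By Lemma 7, stage $i>i^*$ is reached with probability at most $4^{-(i-i^*)}$. Summing the stage bounds gives $\tilde O(2^{i^*}\sqrt N+\sqrt{\ell N})=\tilde O(\sqrt{\ell T})$. ∎

The theorem makes the stationary model of player 2 self-enforcing.

**Corollary 9.** *SFMG has the following properties.*

*(a) Suppose ties are immaterial, meaning $\mathrm{St}(r^{(2)})=\sup_\sigma\underline w(\sigma)$, where $\underline w(\sigma)=\min_{\pi\in\mathrm{BR}(\sigma)}\langle r^{(2)},\mu(\pi,\sigma)\rangle$. Then no strategy of player 2 beats its best stationary policy by more than $o(T)$.*

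*(b) Against every opponent, player 1 earns at least $T\min_\sigma g(\sigma)-\tilde O(\sqrt T)$ in expectation.*

*(c) In self-play, $X/T$ is within expected distance $\tilde O(T^{-1/2})$ of each player's cone $K$.*

*Proof.* For (a), fix $\sigma$. There are finitely many deterministic policies, so for large $c$ an optimal one for the reward $cr-r^{(2)}$ lies in $\mathrm{BR}(\sigma)$. The optimal gain for this reward is then at most $cg(\sigma)-\underline w(\sigma)$. Hence $\sigma$ earns player 2 at least $T\underline w(\sigma)-c\,\mathbb E\mathcal R(T)-2H(c+1)$. Compare this with the bound on $\mathcal M(T)$. For (b), take $r^{(2)}=1-r$. Part (c) is the distance bound in the proof of Theorem 8, applied to each player. ∎

## 5 LOWER BOUNDS AND REACTIVE SWITCHES

A standard two-point argument shows that neither rate in Theorem 8 can be improved, even separately.

**Proposition 10.** *In the one-state game with two actions and $r(a,b)=\mathbb I[a=b]$, every algorithm has $\mathcal M(T)=\Omega(\sqrt T)$. For each $\ell\le T$, it also has expected regret $\Omega(\sqrt{\ell T})$ against some scheduled opponent with at most $\ell$ phases.*

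*Proof.* Use phases of length $n=\lfloor T/\ell\rfloor$, extending the last to the horizon. In each, player 2 plays an independently and uniformly chosen action $a^*$ with probability $\frac12+\frac1{8\sqrt n}$. By Pinsker's inequality, at each of the first $n$ steps player 1 misses $a^*$ with probability at least $1/4$. Each miss costs $1/(4\sqrt n)$, giving regret at least $\ell\sqrt n/16$.

For manipulability take $\ell=1$ and $r^{(2)}(a,b)=\frac12+\frac12(r(a^*,b)-r(a,b))$. Then $\mathrm{St}(r^{(2)})\le1/2$, so player 2's expected excess is at least half the expected regret. ∎

The fixed schedule entered our proof through the successes in Lemma 5: a favorable phase, once found, does not end because it was found. Without this property, the two goals conflict.

**Theorem 11.** *Let $3\le\ell\le T$ and $\sqrt T\le M\le T/8$, with $T$ even.*

*(a) Under Assumption 1, an algorithm given $\ell$ and $M$ has $\mathcal M(T)=\tilde O(M)$ and expected regret $\tilde O(\sqrt{\ell T}+\ell T/M)$ against every reactive opponent with at most $\ell$ phases.*

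*(b) In a game with $S=3$ and $A=H=2$, every algorithm with $\mathcal M(T)\le M$ has expected regret $\Omega(\min\{T,\ell T/M\})$ against some such opponent.*

*Proof.* (a) Put $M'=\min\{M,\sqrt{\ell T}\}$ and $N=\lceil(T/M')^2\rceil$. Restart TRACK$(N,\sqrt N)$ every $N$ epochs. By Lemma 6(a,c), manipulability is $\tilde O(T/\sqrt N)=\tilde O(M')$, and regret is $\tilde O(M'+\ell T/M')$.

(b) We use the entry game. At $s_0$, player 1 chooses a state *in* or *out*, and both lead back to $s_0$. Player 1 receives $0$ at $s_0$ and $1/2$ at *out*. Player 2 receives $1/2$ at both. At *in*, the rewards are $(1,0)$ if player 2 is generous and $(0,1)$ if it is stingy. A best response enters only if generosity has probability at least $1/2$, so $\mathrm{St}(r^{(2)})=1/2$. Against the always-stingy policy, the expected number of entries is therefore at most $2M$.

Let $k=\lfloor(\ell-1)/2\rfloor$ and $q=\lceil4M/k\rceil\le T/2$. Among $q$ disjoint intervals of $n=\lfloor T/(2q)\rfloor$ rounds, one has at most $k/2$ expected entries against that policy.

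Consider a player 2 that uses the generous policy only during this interval, only before the $k$th entry in it, and only when the state is not *in*. It is stingy otherwise, and the two policies agree outside *in*. It switches at most $2k\le\ell-1$ times, and play has the same law as against the always-stingy policy.

With probability at least $1/2$ there are fewer than $k$ entries in the interval, so the generous policy is in force for at least $n$ steps. That policy has $g=1/2$ and the stingy one has $g=1/4$, while player 1 earns at most $T/4$ in total. Expected regret is thus at least $n/8=\Omega(\min\{T,\ell T/M\})$. ∎

## 6 DISCUSSION

Optimal tracking of a piecewise stationary opponent is compatible with optimal resistance to manipulation. Against SFMG, departing from stationary play gains player 2 at most $\tilde O(\sqrt T)$ above its Stackelberg value, whatever it wants. The two goals conflict only when regret is measured against reactively timed switches, and Theorem 11 with Proposition 10 gives that tradeoff in the worst case over games.

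The results are statistical, and we report no experiments. The algorithm projects onto $K^\circ$, which involves optimizing over player 2's commitments, and we do not claim that this can be done in polynomial time. The hidden factors are polynomial in $S$, $A$ and $H$, with a large power of $H$. Open problems include an efficient algorithm with both guarantees, bounds depending only on the dimension of a parametric opponent model, and games without a recurrent state.

## A PROOF OF LEMMA 1

Regard the joint action as chosen by one controller, and let $P_0$ be $P$ with transitions into $s_0$ deleted. When every stationary policy reaches $s_0$, the maximum expected hitting time $h$ over all strategies is attained by a deterministic stationary policy and satisfies its Bellman equation [Bertsekas and Tsitsiklis, 1991]. Hence $1\le h\le H$ and $P_0h(s,a,b)\le h(s)-1$.

(a) For fixed $G$, the map $V\mapsto\min_y\max_x\{c-G+P_0V\}$ is a contraction in the norm $\max_s|V(s)|/h(s)$. Its fixed point is continuous in $G$. At $s_0$ it is positive for $G<\min c$ and negative for $G>\max c$. Some $G$ therefore gives $V(s_0)=0$, which proves existence.

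Let $(G,V)$ and $(G',V')$ be solutions for $c$ and $c'$. Evaluating the equations at a state maximizing $V-V'$ gives $G-G'\le\sup(c-c')$. This proves monotonicity and the bound on $G$. If $|c-c'|\le\epsilon$, then
$$|V-V'|(s)\le2\epsilon+\max_{a,b}P_0|V-V'|(s,a,b).$$
Evaluating at a state maximizing $|V-V'|/h$ gives $|V-V'|\le2\epsilon h$. Taking $\epsilon=0$ proves uniqueness.

(b) The penalty is nonnegative, so $(\lambda r-u+PV)(s,a,\sigma'(s))\le G+V(s)$ for all $s,a$. Average under $\mu=\mu(\pi,\sigma')$ with $\pi\in\mathrm{BR}(\sigma')$, and use $\langle u,\mu\rangle\le0$.

(c) By (a), comparing with zero payoffs, $\|V_\sigma\|_\infty\le2H$. Thus $y\mapsto\max_x\lambda(r+PV_\sigma)(s,x,y)$ is $3H\lambda$-Lipschitz in $\ell_1$. Since $C_j\ge3H\lambda$, the pair $(\lambda g(\sigma),\lambda V_\sigma)$ solves (2) with minimizer $\sigma$.

(d) Let $g'$ and $V'$ be the gain and bias of $(\pi,\sigma')$, with $\|V'\|_\infty\le2H$. Averaging their Bellman equation over $s\sim\mu(\pi,\sigma)$ gives
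$$g'-g(\sigma)=\mathbb E_{s\sim\mu(\pi,\sigma)}\,(r+PV')\big(s,\pi(s),\sigma'(s)-\sigma(s)\big).$$
Now use $|r+PV'|\le3H$ and $g(\sigma')\ge g'$. ∎

## B PROOF OF LEMMA 4

Condition on a bidder's admission. Its data and payments before each later auction in the stretch agree with those in a game where player 2 follows $\sigma$ forever. We may therefore work in that game, where the bidder's successive observations at $s$ are independent draws from $\sigma(s)$.

For $n$ draws from a distribution $p$ on $A$ points, $\mathbb P(\|\hat p-p\|_1\ge\epsilon)\le2^Ae^{-n\epsilon^2/2}$ [Weissman et al., 2003]. So $\|\hat\sigma(s)-\sigma(s)\|_1\le\beta(s)$ fails with probability at most $\delta$ for each state and sample size. When it holds at all states, the bidder's penalty in (2) is at least $C_j\|y-\sigma(s)\|_1$. Monotonicity then gives the bound on its bid.

On the same event, its payment per step, divided by $C_j$, is at most
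$$\big[\xi(S_t,B_t)-\langle\xi(S_t),\sigma(S_t)\rangle\big]+2\beta(S_t)-\gamma.$$
The bracket is a martingale difference with range at most 2. By Azuma–Hoeffding, its sum over the bidder's first $n$ steps is at most $\sqrt{\Gamma n}$, except with probability $\delta$.

Counts lag by at most $3L$, so the sum of $\beta(S_t)$ over those steps is at most $6LS+2\sqrt{\Gamma Sn}$. Net payments are therefore at most
$$C_j\big(12LS+5\sqrt{\Gamma Sn}-\gamma n\big)\le C_j\Big(12LS+\frac{25\Gamma S}{4\gamma}\Big)\le\frac{C_jF}\gamma,$$
and the bidder is not removed. A union bound over at most $T^2$ potential bidders, with at most $T^2$ events each, completes the proof. ∎

## C PROOF OF LEMMA 6

Enlarge $\Xi_0$ if needed so that $\Xi_0\ge15HL$. Put $\lambda_i=2^{-i}\lambda$. Index the fallback by the first $i$ with $\lambda_i<1$. Its gaps total at most $15HLN\le\Xi_0N/\lambda_i$.

(a) An epoch raises $\sqrt{2\Phi}$ by at most $3L$, so every run has $\sqrt{2\Phi}\le\sqrt{2\Lambda}+3L$. By Lemma 3, the at most $I$ runs contribute $\tilde O(\sqrt N)$.

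In the fallback, Lemma 1(b), (3) and (4) give $\mathbb E[\langle u,z\rangle\mid\text{past}]\le T^{-6}$. Hence $\mathbb E\|u\|^2\le10L^2N$ at any stopping time. As in Lemma 3, the distance to $K$ is at most $\|u\|$.

(b) Let $i^*$ be least with $\lambda_{i^*}^2\ell\le N$. For $i\ge i^*$, Lemma 5 gives $\mathbb E\Phi\le4\Xi_0N=\Lambda/4$. So run $i$ exceeds the threshold with conditional probability at most $1/4$.

Its conditional expected gaps total at most $\Xi_0(N/\lambda_i+\lambda_i\ell)$. Summing these geometric series gives $O(\Xi_0)(N/\lambda_{i^*}+\lambda\ell)$. Finally,
$$N/\lambda_{i^*}\le\max\{N/\lambda,\,2\sqrt{N\ell}\}\le N/\lambda+\lambda\ell.$$

(c) Let $q_i$ be the probability that run $i$ begins. Lemma 5 and Markov's inequality give
$$q_{i+1}\le q_i/8+\tilde O(2^{-i})\,\mathbb E\chi.$$
By induction, $2^iq_i\le1+\tilde O(1)\,\mathbb E\chi$. Run $i$, or the fallback with that index, contributes at most $\Xi_02^iq_i\sqrt N+\tilde O(\sqrt N)\,\mathbb E\chi$ to $\mathbb ED$. Sum over the at most $I+1$ indices. ∎

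## D PROOF OF LEMMA 7

If $\lambda=1$, the stage is the last, and $D\le15HLN=\tilde O(2^i\sqrt N)$. Assume $\lambda>1$. For the analysis, let the stage's routines and alarms continue to the horizon. Conditionally on the marks, each routine receives a fixed set of epochs, so Lemma 6(b) applies. There are at most $I$ block lengths.

For a block $U$ of length $m$, let $U^-$ be its predecessor. Call the pair *quiet* if $U$ is complete and all windows of both blocks lie in one phase. Each switch affects at most three pairs, so at each length at most $3\ell$ blocks $U^-$ fail to begin a quiet pair.

**What an alarm means.** Consider a quiet pair with policy $\sigma$. The quantities
$$g(\sigma)-r(Z_t)-d_t-V_\sigma(S_{t+1})+V_\sigma(S_t)$$
are martingale differences bounded by $5H$. By Azuma–Hoeffding and (absent a miss) telescoping,
$$\Big|\sum_t\big(g(\sigma)-r(Z_t)\big)-D\Big|\le W\sqrt m\tag{11}$$
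both over all of $U^-$ and over the epochs owned by $U$. Each instance fails with conditional probability at most $2T\delta$. Such failures contribute $o(1)$ to every expectation below.

Suppose $U$ owns at least $m/2$ epochs. By (11), its reward per step is at most $g(\sigma)+2W/(L\sqrt m)$. If its gaps total at most $W\sqrt m$, its reward per step is at least $g(\sigma)-4W/(L\sqrt m)$. Since $U^-$ has between $Lm$ and $3Lm$ steps, we obtain two implications:

1. An alarm implies $D(U^-)\ge W\sqrt m$.
2. If $D(U^-)\ge25W\sqrt m$ and $U$'s own gaps total at most $W\sqrt m$, an alarm is raised.

The marks of $U$ and its sub-blocks are independent of the history through $U^-$. An epoch of $U$ lies in a shorter marked block with probability at most $\sum_{m'<m}p_{m'}\le1/4$. So a marked $U$ owns at least half its epochs with probability at least $1/2$. Given the marks, its expected gaps total at most $2\Xi\sqrt m\le W\sqrt m/4$.

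Consequently, if $D(U^-)\ge25W\sqrt m$ and (11) holds on $U^-$, then $U$ raises an alarm with conditional probability at least $\frac38p_m-2T\delta\ge p_m/4$.

**Regret of the stage.** Call a block *bad* if the gaps it accumulates during the actual stage exceed $25W\sqrt m$. Blocks of length one are never bad. Every maximal block that is not bad either has length $\lambda^2$ or is half of a bad block. Therefore
$$D\le25W\Big(\frac N\lambda+\sqrt2\sum_{\text{bad }U}\sqrt{|U|}\Big).$$

Fix $m$. The blocks of length $m$ that begin during the stage raise at most $a_i$ alarms, counting the last block in the continuation. So the expected number of bad blocks that begin a quiet pair and finish before the stage's last epoch is at most $4a_i/p_m+o(1)$.

There are at most $\min\{4\ell,N/m\}$ other bad blocks. Length $m$ thus contributes at most $40a_i\sqrt N+2\sqrt{\ell N}+o(1)$ to the expected sum. This proves $\mathbb ED=\tilde O(2^i\sqrt N+\sqrt{\ell N})$.

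**Probability of advancing.** Suppose $4^i\ge\ell$, so that $\ell\le N/\lambda^2\le N/m$. Let $\ell_U$ be the number of phases meeting the windows of $U$. At each length, $\sum_U(1+\ell_U)\le2N/m+2\ell\le4N/m$. By Lemma 6(b), the expected gaps over the whole continuation total at most
$$\bar D=\Xi\Big(\frac N\lambda+\lambda\ell\Big)+\sum_mp_m\,\Xi\sqrt m\,\frac{4N}m\le\Xi\sqrt N\,(2^{i+1}+I).$$

By implication 1 and the independence of $U$'s mark from $D(U^-)$, the expected number of alarms at length $m$ is at most
$$p_m\Big(3\ell+\frac{\bar D}{W\sqrt m}\Big)+o(1)\le0.3\cdot2^i+\frac{2^{i+1}+I}{80}+o(1)\le2^iI.$$
The expected total is at most $2^iI^2=a_i/4$. Markov's inequality finishes the proof. ∎
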